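\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Put}{\textsf{Put}\xspace}
\newcommand{\Take}{\textsf{Take}\xspace}
\newcommand{\Pop}{\textsf{Pop}\xspace}
\newcommand{\Steal}{\textsf{Steal}\xspace}
\newcommand{\Probe}{\textsf{Probe}\xspace}
\newcommand{\Locate}{\textsf{Locate}\xspace}
\newcommand{\R}{\textsf{Read}\xspace}
\newcommand{\W}{\textsf{Write}\xspace}
\newcommand{\RAW}{\textsf{Read-After-Write}\xspace}
\newcommand{\CAS}{\textsf{Compare\&Swap}\xspace}
\newcommand{\epty}{\textsf{empty}\xspace}
\newcommand{\MULT}{\textsf{WS-MULT}\xspace}
\newcommand{\WMULT}{\textsf{WS-WMULT}\xspace}
\newcommand{\ALG}{\textsf{WS-SEARCH}\xspace}
\newcommand{\CUT}{\ensuremath{\textsf{WS-CUT}_L}\xspace}
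\newcommand{\Slot}{\mathit{Slot}}
\newcommand{\Mk}{\mathit{Mark}}
\newcommand{\Hint}{\mathit{Hint}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\seen}{\mathit{seen}}

\title{Tight Step Bounds for Deterministic Fence-Free\\ Read/Write Work-Stealing with Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In work-stealing with \emph{multiplicity}, several operations may extract the same task, provided that they are concurrent. Casta\~neda and Pi\~na gave a wait-free, fence-free \R/\W algorithm with constant step complexity for \emph{weak} multiplicity, which drops this proviso. Their algorithm for multiplicity itself has to order its writes, and takes $O(\log m)$ steps per extraction, for a bound $m$ on the number of tasks. Both algorithms are FIFO.

In the same model, with unbounded arrays, we give a wait-free, fence-free \R/\W algorithm for multiplicity itself. Extracting the oldest task takes $O(1+\log k)$ amortized steps when at most $k$ such extractions are pending at a time. It takes $O(\min\{n,\log m\})$ steps in the worst case, for $n$ processes and $m$ inserted tasks. The owner can insert a task, and can also extract the \emph{newest} one, in at most three steps. A FIFO variant keeps the constant worst-case cost and the weak multiplicity of the earlier algorithm, and also guarantees multiplicity in all executions in which each extraction overlaps at most a prescribed constant number of others.

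We prove matching lower bounds for deterministic wait-free \R/\W algorithms. The worst-case bound is optimal among all of them. The amortized bound is optimal among those without \RAW patterns, which include the fence-free ones.
\end{abstract}

\section{Introduction}

\subsubsection*{Context}

A work-stealing object holds the tasks of one process, its \emph{owner}. The owner inserts and extracts tasks, and the other processes, the \emph{thieves}, extract tasks when they need work. In the classical algorithms~\cite{ABP01,CL05,FLR98} the object is a double-ended queue: the owner works on the newest task and the thieves remove the oldest. Handing out each task exactly once requires \textsf{Read-Modify-Write} instructions or \RAW patterns~\cite{AGHKMV11}, and the latter call for memory fences.

Casta\~neda and Pi\~na~\cite{CP} avoid both by relaxing the specification. Under \emph{multiplicity}, a task may be returned by several operations if they are pairwise concurrent. Under \emph{weak multiplicity} the operations need not be concurrent, but they must belong to different processes. The main theorem of~\cite{CP} states that their algorithm \WMULT solves FIFO work-stealing with weak multiplicity from \R/\W registers, is wait-free and fence-free, takes $O(1)$ steps per operation, and duplicates no task in a sequential execution. For multiplicity they give a second algorithm, \MULT, based on the max register of~\cite{AAC12}. It supports a fixed number $m$ of insertions and takes $O(\log m)$ steps per extraction. It is not fence-free, because the writes inside the max register have to be ordered.

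The two guarantees are far apart. In \WMULT, one delayed write can move the head of the queue back by an arbitrary distance, after which tasks that were extracted long ago are handed out again. We ask whether this can be excluded without fences, and at what cost in steps.

\subsubsection*{Contributions}

Throughout, $n$ is the number of processes and $m$ is the number of inserted tasks. The owner inserts with \Put. The oldest task is extracted with \Take by the owner and with \Steal by a thief, and $k$ is the largest number of \Take/\Steal operations that are pending simultaneously. We add an operation \Pop, with which the owner extracts the newest task.

Our main result, Theorem~\ref{thm:main}, is a wait-free, fence-free \R/\W algorithm, \ALG, for work-stealing with multiplicity. Its \Take and \Steal take $O(1+\log k)$ amortized steps and $O(\min\{n,\log m\})$ steps in the worst case, without knowledge of $k$ or $m$. Its \Put and \Pop take at most three steps. Hence, in the classical double-ended order, all operations of the owner have constant worst-case cost. Orders other than FIFO were left as an open problem in~\cite{CP}. The algorithm uses arrays whose occupied part grows linearly with $m$, and its largest registers hold a task and two $O(\log m)$-bit identifiers.

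Truncating the search in \ALG gives a direct strengthening of the main theorem of~\cite{CP}. For every $L\ge0$, the FIFO algorithm \CUT of Theorem~\ref{thm:cut} takes $O(\log(L+2))$ steps in the worst case. It satisfies weak multiplicity in all executions, and multiplicity in all executions in which each extraction is concurrent with at most $L$ others. The case $L=0$ gives the guarantees of \WMULT, and \WMULT does not meet the guarantee for $L=2$.

Finally, we show that the costs of \ALG are necessary for deterministic wait-free \R/\W algorithms. Without \RAW patterns, the amortized cost is $\Omega(\log k)$ (Theorem~\ref{thm:amortized}). With or without them, the worst-case cost is $\Omega(\min\{n,\log m\})$ (Theorem~\ref{thm:worst}). In particular, the constant bound of \WMULT cannot be achieved for multiplicity by a deterministic fence-free algorithm, even in the amortized sense. Table~\ref{tab} compares the algorithms.

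\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|c|c|c|}
\hline
Algorithm & Multiplicity & Order & Fence-free & Worst case & Amortized\\
\hline
\MULT~\cite{CP} & full & FIFO & no & $O(\log m)$ & $O(\log m)$\\
\WMULT~\cite{CP} & weak & FIFO & yes & $O(1)$ & $O(1)$\\
\hline
\ALG & full & both ends & yes & $\Theta(\min\{n,\log m\})$ & $\Theta(1+\log k)$\\
\CUT, fixed $L$ & weak; full up & FIFO & yes & $O(1)$ & $O(1)$\\
 & to overlap $L$ & & & &\\
\hline
\end{tabular}
\caption{Wait-free \R/\W algorithms. The costs are those of \Take and \Steal.}
\label{tab}
\end{table}

\subsubsection*{Related Work}

Multiplicity is due to Casta\~neda, Rajsbaum and Raynal~\cite{CRR20}, whose \R/\W queues and stacks allow every process to insert, at a cost linear in $n$. Johnen, Khattabi and Milani~\cite{JKM22} implement a queue with multiplicity in $O(\log n)$ steps using \CAS. Idempotent work-stealing~\cite{MVS09} supports several orders, but it does not limit how often a task is extracted, and its thieves use \CAS. The fence-free algorithms of~\cite{MA14} assume bounded store buffers, and their thieves use \CAS or a lock. Baig, Hendler, Milani and Travers~\cite{BHMT23} give an unbounded max register with amortized cost polylogarithmic in $n$ when its value grows by bounded increments. It is a natural candidate for the head of \MULT, but its bound is in terms of $n$ rather than contention, and it builds on the ordered writes of~\cite{AAC12}.

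Several ingredients of \ALG are known. Its register $\Hint$ is the head register of \WMULT, which we use only as the starting point of a doubling search~\cite{BY76}. Bits that are set in increasing order, together with per-process registers that a reader consults after $\Theta(n)$ unsuccessful steps, appear in the approximate counter of Hendler, Khattabi, Milani and Travers~\cite{HKMT21}. Tags are a standard way to detect the reuse of a position in a deque~\cite{ABP01}.

Our worst-case lower bound adapts the perturbation argument of Jayanti, Tan and Toueg~\cite{JTT00}, in the bounded form developed in~\cite{AAC12,ACAH16}. The logarithmic amortized lower bound for counters (see~\cite{BHMT23}) rests on an operation having to learn about many concurrent ones. That argument does not carry over directly, since here concurrent operations may all return the same task. We use randomly delayed writes instead, a device that also appears in the lower bound for randomized max registers in~\cite{AAC12}.

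\subsubsection*{Organization}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:mult} presents and analyzes \ALG, and Section~\ref{sec:weak} derives \CUT from it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Model of Computation}

We use the model of~\cite{CP}. There are $n\ge2$ asynchronous, crash-prone processes, numbered $0,\ldots,n-1$, and process $0$ is the owner. They communicate through atomic multi-writer \R/\W registers, and a \emph{step} is one access to a register. Algorithms are deterministic and may use infinite arrays. An \emph{execution} is a sequence of events, namely invocations, steps and responses, in which each process runs one operation at a time. \emph{Time} $\tau$ refers to the $\tau$-th event and to the configuration right after it. An operation \emph{precedes} another if it returns before the other is invoked. Two operations are \emph{concurrent} if neither precedes the other. An algorithm is \emph{wait-free} if every operation returns within finitely many of its own steps. Logarithms are in base~2.

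An operation has a \RAW pattern if it reads a register after it has written a different one. An algorithm is \emph{fence-free} if it has no such pattern and needs no order among the steps of an operation other than that of their dependences. To be precise, we prove our algorithms correct when the steps of an operation take effect, between its invocation and its response, in any order that obeys two rules:
\begin{enumerate}
\item[(D1)] A read follows the reads from which its address is computed.
\item[(D2)] A write follows the reads from which its address or value is computed, and the reads that decide whether it is executed.
\end{enumerate}
Dependences are those of the code as written. A branch alone does not order two reads. As in~\cite{CP}, the notion concerns reordering within an operation; we make no claim about a particular hardware memory model. Braces in the code enclose writes that are mutually unordered. The lower bounds use only executions that follow program order.

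\subsubsection*{Correctness Conditions}

A \emph{set-sequential} specification is a state machine in which each transition is labelled by a set of operations with their responses, called a \emph{concurrency class}. A finite execution is \emph{set-linearizable}~\cite{CRR18,N94} if its completed operations, and some of its pending ones with suitable responses, can be arranged in a sequence of classes such that the specification allows the sequence, and an operation that precedes another lies in a strictly earlier class. \emph{Linearizability}~\cite{HW90} is the case in which all classes are singletons. An algorithm has either property if all its finite executions do.

Our algorithms take a bounded number of steps per operation. When analyzing them, we may therefore complete all pending operations of a finite execution, which creates no new pair of concurrent operations.

\section{Double-Ended Work-Stealing with Multiplicity}\label{sec:mult}

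The object is a queue from which the owner may also remove the newest task. Concurrent extractions from the head may share a task. An extraction from the tail may share its task with them only if that task is the only one present.

\begin{definition}[Double-Ended Work-Stealing with Multiplicity]\label{def:mult}
A state is a finite string of tasks, initially empty. Let $x$ be a task and $q$ a string. The transitions are as follows.
\begin{enumerate}
\item $\Put(x)$, alone, leads from $q$ to $qx$.
\item A nonempty class of \Take/\Steal operations leads from $xq$ to $q$, and all of them return $x$.
\item \Pop, alone, leads from $qx$ to $q$ and returns $x$.
\item A class consisting of a \Pop and some \Steal operations leads from $x$ to the empty string, and all of them return $x$.
\item In the empty state, a single \Take, \Steal or \Pop returns \epty.
\end{enumerate}
\end{definition}

Without \Pop, this is FIFO work-stealing with multiplicity as defined in~\cite{CP}.

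\subsection{A Fence-Free Read/Write Algorithm}

Figure~\ref{fig:alg} shows \ALG. Since \Take and \Steal have the same code, we call both \Steal in this section and the next.

\begin{figure}[tp]
\centering
\fbox{\begin{minipage}{0.94\textwidth}\small
\begin{tabbing}
(00)\ \ \=aaa\=aaa\=\kill
\textbf{Shared Variables:}\\
\> $\Slot[0,1,\ldots]$: $\Slot[0]$ holds a sentinel node with $id=0$; the rest are initially $\bot$,\\
\>\> where $\bot.id=\bot.prev=-1$\\
\> $\Mk[-1,0,1,\ldots]$: bits; $\Mk[0]=1$ and the rest are initially $0$\\
\> $\Hint$, $\Last[0,\ldots,n-1]$: integers, initially $0$\\[3pt]
\textbf{Persistent Local Variables of the Owner:} $tail\gets0$, $count\gets0$\\[6pt]
\textbf{Operation} $\Put(x)$:\\
(01)\> $u\gets\Slot[tail].\R()$\\
(02)\> $tail\gets tail+1$; \ $count\gets count+1$\\
(03)\> $\Slot[tail].\W(\langle id{:}\ count,\ prev{:}\ u.id,\ task{:}\ x\rangle)$; \ \textbf{return} \textsf{true}\\[6pt]
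\textbf{Operation} $\Pop()$:\\
(04)\> $(v,b)\gets\Probe(tail)$\\
(05)\> \textbf{if} $b=1$ \textbf{then return} \epty\\
(06)\> $\Slot[tail].\W(\bot)$; \ $tail\gets tail-1$; \ \textbf{return} $v.task$\\[6pt]
\textbf{Operation} $\Steal()$ or $\Take()$, by process $p$:\\
(07)\> $\lo\gets\Locate()$\\
(08)\> $i\gets\lo$; \ $(v,b)\gets\Probe(i)$\\
(09)\> \textbf{while} $b=1$ \textbf{and} $i<\lo+2$ \textbf{do}\\
(10)\>\> $u\gets v$; \ $i\gets i+b$; \ $(v,b)\gets\Probe(i)$\\
(11)\>\> \textbf{if} $v.prev\ne u.id$ \textbf{then} $(v,b)\gets(\bot,0)$\\
(12)\> \textbf{if} $v=\bot$ \textbf{then} $\Hint.\W(\lo)$; \ \textbf{return} \epty\ \textbf{end if}\\
(13)\> $\{\Mk[v.id].\W(1),\ \Last[p].\W(i),\ \Hint.\W(\lo)\}$; \ \textbf{return} $v.task$\\[6pt]
\textbf{Function} $\Probe(i)$:\\
(14)\> $v\gets\Slot[i].\R()$; \ \textbf{return} $(v,\ \Mk[v.id].\R())$\\[6pt]
\textbf{Function} $\Locate()$:\\
(15)\> $\lo\gets\Hint.\R()$\\
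(16)\> \textbf{for} $j=0,\ldots,n-1$ \textbf{do}\\
(17)\>\> $\hi\gets\lo+2^j$; \ $(v,b)\gets\Probe(\hi)$; \ $\lo\gets\lo+b\cdot2^j$\\
(18)\>\> \textbf{if} $b=0$ \textbf{then} exit the loop\\
(19)\> \textbf{if} $b=1$ \textbf{then} $\lo\gets\max\{\lo,\Last[0].\R(),\ldots,\Last[n-1].\R()\}$; \ $\hi\gets\lo+n$ \textbf{end if}\\
(20)\> \textbf{while} $\hi>\lo+1$ \textbf{do}\\
(21)\>\> $mid\gets\lfloor(\lo+\hi)/2\rfloor$; \ $(v,b)\gets\Probe(mid)$\\
(22)\>\> $\lo\gets\lo+b\cdot(mid-\lo)$; \ $\hi\gets mid+b\cdot(\hi-mid)$\\
(23)\> \textbf{return} $\lo$
\end{tabbing}
\end{minipage}}
\caption{\ALG, a fence-free algorithm for double-ended work-stealing with multiplicity.}
\label{fig:alg}
\end{figure}

The owner uses the array $\Slot$ as a stack. Each \Put creates a \emph{node}, which holds the task, a fresh identifier, and the identifier of the node below it (Line~3). A \Steal removes a node by setting the bit of $\Mk$ that belongs to its identifier (Line~13). Such a write can be delayed indefinitely without undoing anything and without affecting a later node in the same position. A \Pop inspects only the newest node. If that node is marked, so are all the nodes below it, and the object is empty.

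A \Steal has to find the end of the marked prefix of $\Slot$. It starts from $\Hint$, which delayed writes may have moved back, and advances in jumps of doubling length (Lines~16--18). If $n$ jumps do not suffice, the array $\Last$ confines the search to an interval of length $n$ (Line~19). A binary search follows (Lines~20--22). Since the array changes during the search, its result is only approximate. The \emph{scan} in Lines~8--11 settles the response with at most three more probes.

We use only the following consequences of (D1) and (D2). A probe reads its slot before its bit. All reads of \Locate enter the computation of $\lo$, so they precede the scan and the write to $\Hint$. Each probe of the scan precedes the next, because $i$ is computed from $b$. The writes to $\Mk$ and $\Last$ follow the last slot read of the scan. The write of \Pop follows its probe.

\subsection{Set-Linearizability}

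Fix an execution. Only the owner writes to $\Slot$, at most once per operation. Hence the occupied positions always form an interval that starts at $0$, and every node in it other than the sentinel has as $prev$ the identifier of the node below it. Each node has a fixed position. Once \emph{erased} in Line~6, it never reappears. The sentinel is never erased.

A node is \emph{marked} if its bit in $\Mk$ is $1$. Marks are permanent. A node is \emph{live} if it is in its slot and unmarked. A position is \emph{closed} if it holds a marked node. A node is \emph{exposed} if it is in its slot and all lower positions are closed. Define
\begin{align*}
Q(\tau)&=\text{the string of the tasks of the nodes live at time $\tau$, by increasing position},\\
F(\tau)&=\text{the largest position of a node that was exposed at some time $\le\tau$}.
\end{align*}
The function $F$ is nondecreasing, and $F(0)=0$. A closed position can reopen, because a \Pop may erase a node that was marked after the \Pop probed it. The first lemma says that this never happens below $F$.

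\begin{lemma}\label{lem:closed}
From time $\tau$ on, each position smaller than $F(\tau)$ holds one fixed marked node.
\end{lemma}

\begin{proof}
Let a node at position $i=F(\tau)$ be exposed at time $\tau_0\le\tau$. The lower positions are closed at $\tau_0$, so it suffices to show that none of their nodes is erased later. The first to be erased would be the one at position $i-1$. The \Pop that erases it finds it unmarked, so this \Pop reads the bit before $\tau_0$ and writes after $\tau_0$. Between these two steps position $i$ is unoccupied, a contradiction.
\end{proof}

Call the execution \emph{sound up to} $\tau$ if the following hold at every time $\tau'\le\tau$:
\begin{enumerate}
\item[(a)] every marked node was exposed at some time $\le\tau'$;
\item[(b)] $\Hint$ and all entries of $\Last$ are at most $F(\tau')$;
\item[(c)] no write so far has decreased an entry of $\Last$.
\end{enumerate}
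For a \Steal, let $\sigma$ be the time of its invocation and $\rho$ the time of the latest read of its \Locate.

\begin{lemma}\label{lem:locate}
If the execution is sound up to $\rho$, then \Locate returns a value $\lo$ with $F(\sigma)-1\le\lo\le F(\rho)$.
\end{lemma}

\begin{proof}
Each value of $\lo$ was read from $\Hint$ or $\Last$, or is the position of a node that a probe found marked. By (a) and (b), it is at most $F(\rho)$.

The binary search ends with $\hi=\lo+1$, so it remains to show that $\hi\ge F(\sigma)$ whenever Line~20 is reached. If $\hi$ is a position whose probe returned the bit $0$, this follows from Lemma~\ref{lem:closed}. Otherwise $\hi$ was set in Line~19, and $\hi\ge M+n$, where $M$ is the largest value read from $\Last$. Every position $j$ with $M<j<F(\sigma)$ is closed at time $\sigma$, so its node was marked before $\sigma$ by a \Steal with $i=j$ in Line~13. Had that \Steal returned before $\sigma$, it would have written $j$ to $\Last$, and (c) would give $M\ge j$. These positions therefore correspond to distinct operations of other processes that are pending at $\sigma$. Thus $F(\sigma)-1-M\le n-1$, and $F(\sigma)\le\hi$.
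\end{proof}

\begin{lemma}\label{lem:scan}
Let $\tau$ be the time of the last slot read in the scan of a \Steal, and let the execution be sound up to $\tau$. If the \Steal returns \epty, then $Q$ is empty at some time in $[\sigma,\tau]$. If it returns the task of a node $v$, then $v$ is both live and exposed at some time in $[\sigma,\tau]$.
\end{lemma}

\begin{proof}
Let $i$ be the position read at time $\tau$. If $i=\lo$, all positions below $i$ are closed at $\tau$, by Lemmas~\ref{lem:closed} and~\ref{lem:locate}.

If $i>\lo$, the previous probe found a node $u$ at position $i-1$ and saw it marked before $\tau$. By (a), $u$ was exposed before $\tau$, and from then on the positions below $i-1$ are closed. Suppose that $u$ is no longer in its slot at $\tau$. Then it was erased between the two slot reads, and right after the erasure all occupied positions were closed, so $Q$ was empty. Moreover, $\Slot[i]$ holds at time $\tau$ either $\bot$ or a node whose $prev$ is not $u.id$. The \Steal returns \epty by Line~11, and the lemma holds. If instead $u$ is still in its slot at $\tau$, then all positions below $i$ are closed, and a node at position $i$, if there is one, has $prev=u.id$.

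We may thus assume that all positions below $i$ are closed at $\tau$, and that the \Steal returns \epty exactly if $\Slot[i]=\bot$ at $\tau$. If it does, $Q(\tau)$ is empty. Otherwise the node $v$ in $\Slot[i]$ is exposed at $\tau$, and we are done if it is unmarked at $\tau$.

Suppose then that $v$ is marked at $\tau$. The probe returns the bit $1$, so the loop ended because $i=\lo+2$. By Lemma~\ref{lem:locate}, $i>F(\sigma)$, and by (a), $v$ was not marked at $\sigma$. Let $\mu\in(\sigma,\tau)$ be the step that first marks $v$. The node is in its slot from its creation, which precedes $\mu$, until $\tau$, so it is live at time $\mu-1$. By (a) and Lemma~\ref{lem:closed} it is exposed at time $\mu$. Step $\mu$ does not affect lower positions, so it is exposed at time $\mu-1$ too.
\end{proof}

\begin{lemma}\label{lem:sound}
Every execution is sound up to every time.
\end{lemma}

\begin{proof}
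We use induction on time. Initially the only marked node is the sentinel, which is exposed. Only the writes of a \Steal can violate (a)--(c). Its write to $\Hint$ follows $\rho$, and preserves (b) by Lemma~\ref{lem:locate}. Its other writes follow the time $\tau$ of Lemma~\ref{lem:scan}, so the node $v$ at position $i$ was live and exposed at some time in $[\sigma,\tau]$. Since $v$ was exposed, these writes preserve (a) and (b). Since $v$ was live, Lemma~\ref{lem:closed} gives $i\ge F(\sigma)$. By (b), $F(\sigma)$ is at least the previous value of $\Last[p]$, which only $p$ writes. Hence (c) is preserved.
\end{proof}

\begin{theorem}\label{thm:setlin}
\ALG is set-linearizable with respect to Definition~\ref{def:mult}, under every ordering of steps allowed by \textup{(D1)} and \textup{(D2)}.
\end{theorem}

\begin{proof}
A node other than the sentinel becomes live at the write of its \Put. It \emph{dies} at the first step that marks or erases it, and is never live again. The string $Q$ changes only at these two kinds of steps. We place each class at a point inside the intervals of all its operations, in such a way that $Q$ is the state of the object.

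\begin{itemize}
\item A \Put is placed alone at its write, which appends its task to $Q$.

\item All operations that return the task of a node $v$ form one class, placed at the death of $v$. The node is live at some time during each of them: for a \Steal by Lemma~\ref{lem:scan}, and for a \Pop when it reads the bit $0$. Each of them marks or erases $v$ before returning. So the death of $v$ lies in all their intervals. Conversely, each death is caused by an operation of the corresponding class.

If the class contains a \Steal, then $v$ was exposed before its death, and by Lemma~\ref{lem:closed} its task is the first one of $Q$ when it dies. If the class contains a \Pop, then $v$ is at the highest occupied position, and its task is the last one of $Q$. If it contains both, that task is the only one in $Q$. The class thus performs transition~2, 3 or~4.

\item A \Steal that returns \epty is placed alone, right after the time given by Lemma~\ref{lem:scan}.

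\item A \Pop that returns \epty is placed alone at its bit read. At that time the highest occupied position is closed. By (a) and Lemma~\ref{lem:closed} all lower positions are closed too, so $Q$ is empty.
\end{itemize}

Operations that return \epty and are placed at the same point are ordered arbitrarily. The resulting sequence is allowed by Definition~\ref{def:mult} and respects precedence.
\end{proof}

\subsection{Step Complexity}

For a \Steal $B$, let $g(B)\le n$ be the number of its probes in Line~17 that return the bit $1$, and let $I(B)$ be one plus the number of \Steal operations concurrent with $B$. The \emph{source} of $B$ is the operation whose write to $\Hint$ is read by $B$ in Line~15, if there is one. The next lemma shows that the search is long only if $B$ or its source overlaps many operations.

\begin{lemma}\label{lem:gap}
If $B$ has source $A$, then $2^{g(B)}\le3+I(A)+I(B)$. If it has no source, then $2^{g(B)}\le3+I(B)$.
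\end{lemma}

\begin{proof}
Let $\tau<\tau'$. Each position strictly between $F(\tau)$ and $F(\tau')$ holds a marked node at $\tau'$, and by (a) this node was not marked at $\tau$. A \Steal marks at most one node. Hence
\begin{equation}\label{eq:growth}
F(\tau')-F(\tau)\le1+\bigl|\{\text{\Steal operations with a step in }(\tau,\tau']\}\bigr|.
\end{equation}
Let $h$ be the value that $B$ reads from $\Hint$. Its jumps increase $\lo$ by $2^{g(B)}-1$ in total, so Lemma~\ref{lem:locate} gives $h+2^{g(B)}-1\le F(\rho_B)$.

If $B$ has source $A$, then $h\ge F(\sigma_A)-1$, again by Lemma~\ref{lem:locate}. Consider a \Steal $C\notin\{A,B\}$ with a step in $(\sigma_A,\rho_B]$. If $C$ were concurrent with neither $A$ nor $B$, then $A$ would precede $C$ and $C$ would precede $B$. But every \Steal writes to $\Hint$, so $A$ would not be the source of $B$. By~\eqref{eq:growth}, $F(\rho_B)-F(\sigma_A)\le1+I(A)+I(B)$, and the first claim follows.

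If $B$ has no source, then $h=0=F(0)$ and no \Steal precedes $B$. In this case~\eqref{eq:growth} gives $F(\rho_B)\le1+I(B)$.
\end{proof}

This yields the main result.

\begin{theorem}\label{thm:main}
\ALG is a wait-free, fence-free, set-linearizable \R/\W algorithm for double-ended, and in particular FIFO, work-stealing with multiplicity. \Put takes two steps and \Pop at most three. In an execution with $m$ \Put operations and $N$ \Take/\Steal operations, of which at most $k\ge1$ are pending at any time,
\begin{enumerate}
\item each \Take/\Steal takes at most $5\min\{n,\log(m+1)\}+12$ steps, at most three of them writes;
\item together they take at most $(10\log k+24)N$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
In the code of each operation all reads come before all writes. Together with Theorem~\ref{thm:setlin}, this gives fence-freedom and set-linearizability. The costs of \Put and \Pop can be read from the code.

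Consider a \Steal $B$ and let $g=g(B)$. If $g<n$, it makes $g+1$ probes in Line~17, $g$ probes in Line~21 and at most three in the scan. With the read of $\Hint$ and the writes, these are at most $4g+12$ steps. If $g=n$, it takes at most $3n+2\lceil\log n\rceil+10$ steps. In both cases it takes at most $5g+12$ steps. Since $g\le n$ and $2^g-1\le F(\rho_B)\le m$, we obtain item~1 and wait-freedom.

For item~2, charge each pair of concurrent \Steal operations to the one that is invoked later. No operation is charged more than $k-1$ times, so $\sum_BI(B)\le(2k-1)N$. Next, an operation $A$ is the source of at most $k$ operations. Indeed, each of these writes to $\Hint$ after reading it. When the last of them reads $\Hint$, the write of $A$ has not been overwritten, so all of them are still pending. Summing Lemma~\ref{lem:gap} over all $B$ gives
\[
\sum_B2^{g(B)}\le3N+(k+1)(2k-1)N\le5k^2N .
\]
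By concavity of the logarithm, $\sum_Bg(B)\le N\log(5k^2)$. The total number of steps is therefore at most $(5\log(5k^2)+12)N\le(10\log k+24)N$.
\end{proof}

\begin{remark}
The arrays need random access, but as in~\cite{CP} they need not be initialized in advance. Initialize $\Slot[0,\ldots,4]$ and $\Mk[-1,0,1]$, and let the $c$-th \Put also initialize $\Slot[2c+3]$, $\Slot[2c+4]$ and $\Mk[c+1]$, in any order. Every probe of a \Steal is at a position at most $2\lo+2$, for the current value of $\lo$. When $c$ nodes have been inserted, we have $\lo\le c$, and the first $c-1$ \Put operations have returned. So only initialized entries are read, and $O(m+n)$ registers are used. If \Pop is never invoked, identifiers coincide with positions, and a slot needs to hold only its task.
\end{remark}

\section{Between Weak Multiplicity and Multiplicity}\label{sec:weak}

Under weak multiplicity each process has its own cursor into the sequence of tasks. A process may lag behind the others, but it may not pass over a task that nobody has extracted. The following is the specification of~\cite{CP}, written in terms of cursors.

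\begin{definition}[FIFO Work-Stealing with Weak Multiplicity]\label{def:weak}
A state consists of the sequence $x_1,\ldots,x_t$ of all tasks inserted so far and of cursors $c_0,\ldots,c_{n-1}\in\{0,\ldots,t\}$, initially $0$. Let $c=\max_pc_p$. A \Put appends its task. A \Take/\Steal by process $p$ may return any $x_j$ with $c_p<j\le\min\{c+1,t\}$ and set $c_p$ to $j$. If $c=t$, it may instead return \epty and set $c_p$ to $t$.
\end{definition}

An execution has \emph{overlap at most $L$} if each \Take/\Steal is concurrent with at most $L$ other such operations. \WMULT can violate multiplicity with overlap~2. Let a thief read the head and stall while another thief extracts tasks $1$ and $2$. The first thief then resets the head to $2$ and returns task~$1$, and its next \Steal returns task~$2$ again.

To tolerate overlap $L$, we cut off the search of \ALG after $r$ jumps, where $r$ is the least integer with $2^r>2L+5$. The algorithm \CUT has no \Pop and no array $\Last$. Each process has a persistent local variable $\seen$, initially $0$, and \Steal changes as follows.
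\begin{enumerate}
\item Line~15 becomes $\lo\gets\max\{\seen,\Hint.\R()\}$, and the loop of Line~16 runs for $j=0,\ldots,r-1$.
\item If $b=1$ in Line~19, the operation \emph{gives up}. It writes $\lo$ to $\Hint$, sets $\seen\gets\lo$, and returns the task found by its last probe, which is the task at position $\lo$.
\item Any other \Steal is called \emph{regular}. It sets $\seen\gets i$ if it returns a task, and $\seen\gets i-1$ if it returns \epty.
\end{enumerate}

\begin{theorem}\label{thm:cut}
For every $L\ge0$, \CUT is a wait-free, fence-free \R/\W algorithm in which \Put takes $O(1)$ steps and \Take and \Steal take $O(\log(L+2))$ steps in the worst case. All its executions are linearizable for FIFO work-stealing with weak multiplicity. All its executions with overlap at most $L$ are set-linearizable for FIFO work-stealing with multiplicity. In particular, no task is duplicated in a sequential execution.
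\end{theorem}

\begin{proof}
A \Steal takes $O(r)$ steps, and its reads come before its writes in the code. The rest of the proof uses only the orderings listed in Section~\ref{sec:mult}.

Without \Pop, the $j$-th task stays at position $j$, and closed positions stay closed. Add to soundness the condition
\begin{enumerate}
\item[(d)] for a process that is between operations, all positions up to its $\seen$ are closed.
\end{enumerate}
It implies $\seen\le F(\sigma)$. Hence the proofs of Lemmas~\ref{lem:locate} and~\ref{lem:scan} apply to regular operations, and the bound $\lo\le F(\rho)$ also holds for those that give up. We check that (d) is preserved. A regular operation that returns a task has marked an exposed node at position $i$. A regular operation that returns \epty has read $\bot$ at position $i$ while all lower positions were closed, since the case of an erased node in Lemma~\ref{lem:scan} does not arise. An operation that gives up has seen a marked node at position $\lo$, and the lower positions are closed by (a) and Lemma~\ref{lem:closed}.

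The induction of Lemma~\ref{lem:sound} thus goes through. Operations that give up mark nothing, so the proof of Theorem~\ref{thm:setlin} yields a set-linearization $S$ of the \Put operations and the regular operations. In $S$, an operation that returns \epty is placed at its last slot read.

To obtain a linearization for Definition~\ref{def:weak}, order each class of $S$ arbitrarily, and insert each operation that gives up at its time $\rho$. We show by induction along this order that each response is allowed, that each \Steal sets its cursor to its new value of $\seen$, and that between classes $c$ is the number of nodes that have died. Nodes die in order of position.
\begin{itemize}
\item Let a regular operation of $p$ return task $j$. The node was live during the operation, so $j>c_p$ by (d). We have $j=c+1$ for the first operation of the class and $j=c$ for the others.
\item When a regular operation returns \epty, we have $c=t=i-1$.
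\item Let an operation of $p$ give up. It has made at least one jump, so $\lo>c_p$. The node at position $\lo$ has died by time $\rho$, so $\lo\le c$.
\end{itemize}

Finally, let the overlap be at most $L$. We claim that no operation gives up, so that $S$ is a set-linearization of the whole execution. Otherwise, let $B$ be the one that gives up with the earliest time $\rho_B$. Its source $A$, if it has one, satisfies $\rho_A<\rho_B$ and is therefore regular. Every \Steal still writes to $\Hint$, and $B$ starts its jumps no lower than the value it reads there. So the proof of Lemma~\ref{lem:gap} applies to $B$ and gives $2^r\le3+2(L+1)$, contrary to the choice of $r$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section the owner first inserts the tasks $1,2,\ldots$, running alone, and afterwards tasks are extracted only from the head. The bounds thus hold for both the FIFO and the double-ended object. Registers may be unbounded in size and in number, and different processes may run different code.

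\subsection{Amortized Step Complexity}

We construct $d$ configurations with different tasks at the head, such that no register takes more than four values over all of them. A thief then needs $\Omega(\log d)$ reads on average to tell them apart, and many thieves can be made to pay this price at once.

\begin{theorem}\label{thm:amortized}
Let $8\le k\le n-1$ and $d=\lfloor\sqrt{k/2}\rfloor$. Consider a deterministic, wait-free, set-linearizable \R/\W algorithm for work-stealing with multiplicity whose \Steal has no \RAW pattern. It has an execution that consists of $d+1$ \Put operations and at most $k$ \Steal operations, all completed, in which the average number of steps per operation is at least $\frac16\log d=\Omega(\log k)$.
\end{theorem}

\begin{proof}
Suppose that the average is less than $\frac16\log d$, and hence less than $d/2$, in every such execution. Note that $d\ge2$.

To \emph{prepare} a \Steal is to invoke it and run it alone until it is about to write for the first time or to return. This leaves the registers unchanged. To \emph{release} it is to run it alone from there until it returns. As there is no \RAW pattern, a read during the release can only return a value that the operation itself has written. Hence the state of a prepared \Steal determines its writes and its response, whenever it is released.

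\emph{The configurations.}
Choose disjoint groups $P_1,\ldots,P_d$ of $d$ thieves each, and $d^2$ further thieves, called \emph{readers}. This is possible because $2d^2\le k\le n-1$. Let $C_0$ be the configuration after the insertion of tasks $1,\ldots,d+1$. In round $t=1,\ldots,d$, starting from $C_{t-1}$, prepare one \Steal for each member of $P_t$. Then choose a \emph{leader} in $P_t$ uniformly at random and release its \Steal. Call the resulting configuration $C_t$. The other operations of the round are \emph{delayed}. For $1\le T\le d$, let $D_T$ be obtained from $C_T$ by releasing the delayed operations of rounds $T,T-1,\ldots,1$, in this order, and by increasing process number within a round.

Every operation of round $t$ has response $t$. To see this by induction, release it as the leader of its round, and then release the delayed operations of earlier rounds, leaving out the other members of $P_t$. It is preceded by operations that return $1,\ldots,t-1$, and no other operation returns a larger task. Set-linearizability forces it to return $t$. For the same reason, a \Steal that runs alone from $D_T$ returns $T+1$.

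\emph{Few values per register.}
Round $t$ is \emph{active} for a register $R$ if some operation prepared in that round would write to $R$ when released. The round \emph{seals} $R$ if some delayed operation of the round would do so. Call $R$ \emph{bad} if it has at least three active rounds and none of the first three seals it.

Whether round $t$ is active for $R$ is determined by the leaders of the earlier rounds. Given these leaders, an active round fails to seal $R$ only if exactly one of its operations writes to $R$ and that operation is the leader's. This has probability at most $1/d$. Applying this to the first three active rounds in turn,
\[
\Pr[R\text{ is bad}]\le d^{-3}\Pr[R\text{ has an active round}].
\]
Every register with an active round is written in the execution that leads to $D_d$. That execution has $d^2+d+1\le2d^2$ operations, and so fewer than $d^3$ steps. Summing over $R$, the expected number of bad registers is less than~$1$. Fix a choice of leaders for which no register is bad.

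Consider a register $R$, and let $s$ be the first round that seals it, with $s=\infty$ if there is none. For all $T\ge s$, the last write to $R$ on the way to $D_T$ is one and the same write of a delayed operation of round $s$. For $T<s$, the value of $R$ in $D_T$ is its value in $C_T$. At most two rounds before $s$ are active, so there are at most three such values. In total, $R$ takes at most four values in $D_1,\ldots,D_d$.

\emph{The cost for the readers.}
For a reader $q$, let $w_{q,T}$ be the sequence of values it reads when its \Steal is prepared in $D_T$. The reader starts in the same state for all $T$. So this sequence determines that the preparation has ended, and it determines the response, which is $T+1$. Hence $w_{q,1},\ldots,w_{q,d}$ are distinct and none is a prefix of another. Each proper prefix determines the next register to be read, and therefore has at most four continuations. Kraft's inequality gives $\sum_T4^{-|w_{q,T}|}\le1$, and by convexity the average of $|w_{q,T}|$ over $T$ is at least $\frac12\log d$.

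It follows that $\sum_q|w_{q,T}|\ge\frac12d^2\log d$ for some $T$. From this $D_T$, prepare the operations of all readers, and then release them. Preparation changes no register, so each reader $q$ performs at least $|w_{q,T}|$ steps. The execution has at most $2d^2\le k$ \Steal operations and at most $2d^2+d+1\le3d^2$ operations in all. Its average is at least $\frac16\log d$, a contradiction.
\end{proof}

\subsection{Worst-Case Step Complexity}

The next bound also holds for algorithms that use \RAW patterns.

\begin{theorem}\label{thm:worst}
Let $0\le r\le n-3$ and $m=(r+1)2^r+1$. Consider a deterministic, wait-free \R/\W algorithm that is set-linearizable for work-stealing with multiplicity in all executions with at most $m$ insertions and at most $m$ extractions. For every process $q$, there is such an execution in which a \Steal by $q$, or a \Take if $q$ is the owner, takes more than $r$ steps.
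\end{theorem}

\begin{proof}
The owner first inserts the tasks $1,\ldots,m$. The executions below have at most $m$ extractions, so none of them returns \epty. Let $b_j=(r+1)2^{r-j}$. For $j=0,\ldots,r$ we construct a configuration $C_j$, a set $P_j$ of thieves, and a sequence $\beta_j$ of writes. Let $X_j$ be the set of finite executions from $C_j$ in which only members of $P_j$ move, invoking at most $b_j$ \Steal operations in total. We maintain the following.
\begin{enumerate}
\item $C_j$ is reached after the insertions with at most $b_0-b_j$ invocations, none of them by $q$.
\item At most $j$ operations are pending in $C_j$. Each is about to write, and $\beta_j$ consists of these writes.
\item $P_j$ consists of at least $n-2-j$ thieves other than $q$ that have no pending operation in $C_j$.
\item When $q$ runs an extraction alone from $C_j\alpha\beta_j$, it takes at least $j$ steps, and these first $j$ steps and their results are the same for all $\alpha\in X_j$.
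\end{enumerate}
For $j=0$, take the configuration after the insertions, all thieves other than $q$, and the empty sequence.

Given these properties for $j\le r$, we show that $q$ does not return after $j$ steps. If it did, it would return the same task $x$ for all $\alpha\in X_j$. Let $y$ be the largest task returned before $C_j$, or $0$ if there is none. For empty $\alpha$, a set-linearization must assign each of $y+1,\ldots,x-1$ to a different pending operation, so $x\le y+j+1$. Now let $\alpha$ consist of $j+1\le b_j$ complete \Steal operations by one member of the nonempty set $P_j$. These operations and that of $q$ return strictly increasing tasks larger than $y$, so $x\ge y+j+2$, a contradiction. Thus $q$ takes a step number $j+1$, and the instruction is the same for all $\alpha\in X_j$. For $j=r$ this proves the theorem.

Let $j<r$. Suppose that this step reads a register $R$ that is written neither in $\beta_j$ nor in the first $j$ steps of $q$, and that some $\alpha\in X_j$ with at most $b_{j+1}$ invocations writes to $R$. Cut $\alpha$ just before such a write $w$, by a process $p$, and let the other pending operations of $\alpha$ finish. Call the result $\alpha'$, and set
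\[
C_{j+1}=C_j\alpha',\qquad P_{j+1}=P_j\setminus\{p\},\qquad\beta_{j+1}=w\beta_j .
\]
For every $\alpha''\in X_{j+1}$ we have $\alpha'\alpha''w\in X_j$, since $b_j=2b_{j+1}$. So the first $j$ steps of $q$ are unchanged, and its next step reads the value written by $w$.

In every other case, keep $C_j$, $P_j$ and $\beta_j$. Then $X_{j+1}\subseteq X_j$, and the step is either a write or a read whose result is the same for all $\alpha\in X_{j+1}$. In both cases properties 1--4 hold for $j+1$.
\end{proof}

With $m$ tasks, the worst-case cost is thus $\Omega(\min\{n,\log m\})$, matching Theorem~\ref{thm:main}. The bound applies to the owner's \Take, so the constant cost that \ALG achieves for \Pop is impossible for an owner that extracts in FIFO order. Also, an execution with at most $L+1$ extractions has overlap at most $L$. Hence the cost in Theorem~\ref{thm:cut} is asymptotically optimal whenever $\log(L+2)=O(n)$.

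\section{Final Discussion}\label{sec:final}

Fence-free \R/\W work-stealing requires neither the weak form of multiplicity nor FIFO order. For deterministic wait-free algorithms of this kind, multiplicity costs $\Theta(1+\log k)$ amortized steps per operation and $\Theta(\min\{n,\log m\})$ steps in the worst case. In the double-ended order, only the thieves pay more than a constant.

Some questions remain. Theorem~\ref{thm:amortized} relies on a delayed \Steal being unable to learn anything once it starts writing, and we do not know whether \RAW patterns allow a smaller amortized cost. Our algorithms, like those of~\cite{CP}, do not reclaim memory; reusing a bit of $\Mk$ is difficult because a delayed write to it may arrive at any time. Finally, we have counted steps and have not measured running times, so the practical cost of the search is still to be determined.

\end{document}
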